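# Sharp Sample Complexity of the FHIM Objective on Disjoint Interaction Blocks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The FHIM estimator of Purushotham, Min, Kuo and Ostroff writes order-$m$ feature interactions as a sum of powers $(a_l^Tx)^m$ and penalizes the $\ell_1$ norm of each factor. We determine how many samples its global minimizer needs for small relative error. The $p$ features are Gaussian, and the truth has $K$ disjoint blocks, each with $s$ loadings of equal magnitude. We assume $p\ge2Ks$ and that $K$ exceeds a constant, or a multiple of $\log p$ if there is noise. For $p$ at least a fixed polynomial in $K$ and $s$, the answer is $\Theta(K^{2-1/m}s\log p)$ for even $m$ and $\Theta(K^{2m-1}s^m\log p)$ for odd $m$. Below these thresholds the minimizer is essentially no better than zero, for every number of factors and every choice of per-factor tuning parameters, even without noise. For even $m$ we also find the threshold for all $p\ge 2Ks$, up to logarithms. Finally, for even $m$, raising each $\ell_1$ norm to the power $2m/(m+1)$ lowers the requirement to $Ks$ up to logarithms, and no smaller power $q\ge1$ achieves this for large $p$.

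**Keywords:** sparse learning; high-order interactions; sample complexity; lower bounds

## 1. INTRODUCTION

Factorization promises to make interactions learnable from few samples. A model with $K$ blocks of $s$ interacting features has about $Ks^m$ coefficients of order $m$, but only $Ks$ factor loadings. FHIM [14] exploits this by placing an $\ell_1$ penalty on the loadings. It is intended for problems with more features than samples and for interactions of any order. Its theory, however, concerns a local minimizer of an adaptively weighted objective when $p^5/n\to0$. It is natural to ask how far the sample size can be lowered, and whether about $Ks\log p$ samples suffice.

In this paper we answer this question for the objective that defines FHIM, Equation (7) of [14], and for its order-$m$ version. The answer is negative even for disjoint blocks of equal strength under independent Gaussian features. The penalty grows only as the $m$-th root of a factor's contribution, so a few large factors can memorize the data more cheaply than many true factors can explain it.

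Under the assumptions of Section 3, we make four contributions. (1) For large $p$, we find the sample complexity at every order up to a constant factor. It is $K^{3/2}s\log p$ for pairs and $K^5s^3\log p$ for triples. (2) At even orders we find the dependence on $p$, up to logarithms. (3) We show that the two-sided factorization proposed as future work in [14], with both sides $\ell_1$-penalized, needs $K^3s^2\log p$ samples for large $p$. (4) At even orders we identify the smallest power of the $\ell_1$ norm that removes the extra power of $K$.

## 2. RELATED WORK

The closest positive results concern one pairwise block, which is the problem of sparse phase retrieval. Voroninski and Xu [18] showed that minimizing the $\ell_1$ norm of a single factor succeeds with $O(s\log(p/s))$ samples. Standard convex relaxations need about $s^2$ [8, 13]. McRae, Romberg and Davenport [10] regained linear dependence on $s$ with a penalty that mixes $\ell_1$ and $\ell_2$ norms. For several factors, Maly [9] gave recovery guarantees for an elastic-net penalty, and Hao, Zhang and Cheng [4] analyzed thresholded gradient descent for cubic interactions. Other work asks when a fully observed matrix has a unique sparse factorization [6]. The condition $p^5/n\to0$ goes back to Fan and Peng [2].

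Zhang, Wainwright and Jordan [20] proved lower bounds for separable penalties in linear regression, using specially constructed designs and bad local minima. Our bounds use Gaussian designs and concern global minima. To our knowledge, neither a lower bound superlinear in $K$ nor a separation between even and odd orders was known for this penalty.

Several of our tools are borrowed. The upper bounds use Mendelson's small-ball method [12]. The lower bounds use the Gaussian quotient property [19, 3]. One construction also uses memorization by repeated residual reduction [1], perturbation of the identity as in ellipsoid fitting [5], and rank reduction by Gaussian sampling [15].

Section 3 sets up the problem and Section 4 explains the main idea. Section 5 states the results, Section 6 compares estimators, and Section 7 concludes. Proofs are in the Appendix.

## 3. PROBLEM FORMULATION

Fix an order $m\ge2$ and a tolerance $\epsilon\in(0,1)$. Constants $c,C>0$ depend only on $m$ and $\epsilon$, and $\tilde O$ hides a factor $\log^Cp$. We observe $n$ independent samples

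$$y_i=f^*(x_i)+\xi_i,\qquad f^*(x)=\sum_{k=1}^K(a_k^{*T}x)^m,$$

under the following assumptions.

**(A1)** $x_i\sim N(0,I_p)$ and $\xi_i\sim N(0,\sigma^2)$ are independent, with $0\le\sigma\le1$.

**(A2)** The $a_k^*$ have disjoint supports of size $s$ and nonzero entries $\pm s^{-1/2}$.

**(A3)** $p\ge2Ks$ and $n\ge K\ge C$. If $\sigma>0$, then also $K\ge C\log p$.

For $A=(a_1,\dots,a_L)$, let

$$f_A(x)=\sum_l\varsigma_l(a_l^Tx)^m,\qquad T_A=\sum_l\varsigma_l\,a_l^{\otimes m}.$$

FHIM has all $\varsigma_l=1$. In the *signed model*, the signs $\varsigma_l=\pm1$ are also optimized. The two models coincide for odd $m$. By the *even model* we mean FHIM with even $m$. The objective is

$$Q(A,h)=\frac1n\sum_{i=1}^n\big(y_i-h(x_i)-f_A(x_i)\big)^2+\operatorname{pen}(h)+\sum_{l=1}^L\lambda_l\|a_l\|_1^q. \tag{1}$$

The term $h$ holds the intercept, main effects and lower-order interactions. It ranges over any set of polynomials of degree less than $m$ that contains $0$, with $\operatorname{pen}\ge0$ and $\operatorname{pen}(0)=0$. We take $q=1$, as in [14], unless stated otherwise. We always have $1\le q\le q_m:=2m/(m+1)$.

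The true tensor $T^*=\sum_k(a_k^*)^{\otimes m}$ has $\|T^*\|_F^2=K$. Projecting onto Hermite polynomials of degree $m$ gives

$$\|h+f_A-f^*\|_{L^2}^2\ge m!\,\|T_A-T^*\|_F^2. \tag{2}$$

**Definition.** The estimator *fails* if the following holds with probability at least $1-\epsilon$. Simultaneously for all $L$, all $\lambda_1,\dots,\lambda_L>0$ and all lower-order models,

$$Q(A,h)\le\epsilon^{-1}\inf Q\quad\Longrightarrow\quad\|T_A-T^*\|_F^2\ge(1-\epsilon)K. \tag{3}$$

It *succeeds* if the following holds with probability at least $1-\epsilon$. With $h=0$, any $L\ge K$ and $\lambda_l=1/(Ks^{q/2})$, every minimizer has $\|f_A-f^*\|_{L^2}^2\le\epsilon K$.

Failure therefore covers cross-validated tuning, the correct choice $L=K$, and approximate minimization.

## 4. OUR APPROACH

The true factors have total $\ell_1$ norm $K\sqrt s$. We look for a much cheaper exact fit to the data.

At even order, the mean response can be produced cheaply by a small number of one-feature factors. This leaves residuals of size about $\sqrt K$. One more factor can memorize them by taking values of size $K^{1/(2m)}$ on the samples, at a cost of about $\sqrt n\,K^{1/(2m)}$. Memorization is thus cheaper than the truth until $n\approx K^{2-1/m}s$.

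When signs are available, two large factors can nearly cancel:

$$(Mx_1+b^Tx)^m-(Mx_1)^m\approx mM^{m-1}x_1^{m-1}\,b^Tx.$$

This amplifies $b$, and the cost of memorization falls to about $(nK)^{1/(2m)}$.

To make this precise, let $\theta=(\epsilon^2/40)^3$ and $H=\lfloor\theta K\rfloor$. Number the features so that the true blocks occupy the first $Ks$ coordinates. A *base* consists of the factors $w_l^{1/m}e_l$ for $l\le H$, where $w_l\ge0$ and $\sum_lw_l\le K$, padded with zero factors. A *memorizer of excess $\mathcal E$* is an $A$ with at most $2\theta K$ factors such that $f_A(x_i)=y_i$ for all $i$ and the entrywise $\ell_1$ distance from $A$ to some base is at most $\mathcal E$.

**Proposition 4.1.** *If a memorizer of excess $\theta K^{1/q}\sqrt s$ exists, then (3) holds for all $L$, all tuning parameters and all lower-order models.*

For the upper bounds, we clip each factor and apply the small-ball method. In the even model nothing cancels, so $\|T_A\|_F$ bounds every factor and a low clipping level suffices. In the signed model only the penalty bounds the factors.

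## 5. THEORETICAL PROPERTIES

All results assume (A1)–(A3).

### 5.1 Sample Complexity with More Features than Samples

**Lemma 5.1.** *Let $p\ge2n$ and $\ell=\log(ep/n)$. With probability at least $1-\epsilon$, there is a memorizer of excess*

*(a) $CK^{1/(2m)}\sqrt{n/\ell}$ in the even model;*

*(b) $C(nK/\ell)^{1/(2m)}$ in the signed model.*

**Theorem 5.2.** *Let $\nu=K^{2-1/m}s$ in the even model. Let $\nu=K^{2m-1}s^m$ in the signed model, and hence for FHIM of odd order.*

- *If $p\ge2n$ and $n\le c\,\nu\log(ep/n)$, the estimator fails.*
- *If $n\ge C\nu\log p$, it succeeds.*

For $p\ge\nu^2$, the two bounds match up to a constant factor. At even orders, FHIM has linear dependence on the block size but pays an extra factor $K^{1-1/m}$. At odd orders it also loses the linear dependence on $s$.

**Corollary 5.3.** *For $m=2$, use the interaction matrix $\sum_la_lb_l^T$ with penalty $\sum_l\lambda_l(\|a_l\|_1+\|b_l\|_1)$, and let $T_A$ be its symmetric part. Then Theorem 5.2 holds with $\nu=K^3s^2$.*

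### 5.2 Even Orders with Any Number of Features

When $n>p$, one factor has too few parameters to memorize the residuals, but about $n/p$ factors can do so together.

**Lemma 5.4.** *In the even model, let $p/2<n\le Kp/\log^Cp$. With probability at least $1-\epsilon$, there is a memorizer of excess*

$$\tilde O\big(np^{-1/2}(Kp/n)^{1/(2m)}\big).$$

**Theorem 5.5.** *In the even model, let*

$$n^*=Ks\,\min\Big\{K^{1-1/m},\ (p/s)^{(m-1)/(2m-1)}\Big\}.$$

*The estimator fails if $n\le n^*/\log^Cp$ and succeeds if $n\ge n^*\log^Cp$.*

For pairs, $n^*=Ks\min\{K^{1/2},(p/s)^{1/3}\}$. Thus about $K^{4/3}s$ samples are needed even when half of all features are relevant.

### 5.3 Changing the Power of the Penalty

**Theorem 5.6.** *In the even model, let $1\le q\le2m/(m+1)$ and $\nu_q=K^{2/q-1/m}s$. The estimator fails if $p\ge2n$ and $n\le c\,\nu_q\log(ep/n)$. It succeeds if $n\ge\nu_q\log^Cp$.*

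At $q=2m/(m+1)$ we have $\nu_q=Ks$, the number of nonzero loadings. For pairs, the repair is to penalize $\sum_l\|a_l\|_1^{4/3}$.

## 6. COMPARISON OF ESTIMATORS

Table 1 collects the sample sizes for large $p$. Its first two rows are standard upper bounds (see Appendix D), and the other rows are sharp. Pairwise FHIM needs more samples than the unfactorized Lasso once $K\gg s^2$. At odd orders it does so as soon as $K$ exceeds a power of $\log p$.

| Estimator | Pairs | Even $m$ | Odd $m$ |
|---|---|---|---|
| Search over $K$ blocks of size $s$ | $Ks$ | $Ks$ | $Ks$ |
| Lasso on all monomials | $Ks^2$ | $Ks^m$ | $Ks^m$ |
| FHIM | $K^{3/2}s$ | $K^{2-1/m}s$ | $K^{2m-1}s^m$ |
| Two-sided FHIM | $K^3s^2$ | – | – |
| FHIM with power $2m/(m+1)$ | $Ks$ | $Ks$ | – |

*Table 1: Samples for small relative error under (A1)–(A3), with logarithms omitted.*

## 7. CONCLUSIONS

On disjoint blocks with Gaussian features, the sample requirement of FHIM can be lowered to the thresholds of Section 5 and no further. The loss comes from the penalty, and at even orders a change of exponent removes it.

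Our lower bounds concern global and near-global minimizers of (1). They do not contradict the local theory of [14], which uses entrywise adaptive weights, and they do not determine the output of a greedy algorithm. Three questions remain: (i) the threshold at odd orders when $p<2n$; (ii) the thresholds for logistic loss; and (iii) the effect of data-driven entrywise weights.

## APPENDIX

Let $X$ be the $n\times p$ design matrix, and let $\mu$ be the $m$-th moment of $N(0,1)$. Besides textbook concentration, symmetrization and contraction inequalities [7, 17], we use three facts.

**(F1) Hypercontractivity** [11]. A polynomial $g$ of degree at most $m$ in Gaussian variables has $\|g\|_{L^r}\le(r-1)^{m/2}\|g\|_{L^2}$ for $r\ge2$. Hence $|g|\le C\|g\|_{L^2}\log^{m/2}p$ with probability at least $1-p^{-4}$.

**(F2) Quotient property** [3, Theorem 11.19]. Let $p\ge2n$. With probability at least $1-e^{-cn}$, every $v\in\mathbb R^n$ equals $Xb$ for some $b$ with $\|b\|_1\le C\|v\|_2/\sqrt{\log(ep/n)}$.

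**(F3) Matrix Chernoff** [16]. Let $Y_l$ be independent positive semidefinite $n\times n$ matrices with $\|Y_l\|\le R$ and $\sum_l\mathbb EY_l\succeq uI$. Then $\sum_lY_l\succeq uI/2$ with probability at least $1-ne^{-u/(8R)}$.

### A. PROOF FOR SECTION 4

**Proof of Proposition 4.1.** Call $A$ *accurate* if $\|T_A-T^*\|_F^2<(1-\epsilon)K$. Delete any set of at most $\epsilon K/4$ factors from an accurate $A$, and let $\mathcal L$ index the rest. We claim that

$$\sum_{l\in\mathcal L}\|a_l\|_1^q\ge\epsilon Ks^{q/2}/4. \tag{4}$$

Put $B_{kl}=\langle a_k^*,a_l\rangle$. By (A2), $\|a_l\|_1\ge\sqrt s\sum_k|B_{kl}|$. So if (4) is false, then

$$\sum_{l\in\mathcal L}\sum_k|B_{kl}|^q<\epsilon K/4.$$

The set $G=\{k:|B_{kl}|\le1\text{ for all }l\in\mathcal L\}$ then has at least $(1-\epsilon/4)K$ elements. Let $\Pi$ be the orthogonal projection onto the vectors that are supported on $G$ and orthogonal to the deleted columns of $B$. Its rank is at least $(1-\epsilon/2)K$.

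Define the $K\times K$ matrix

$$N_{kk'}=\big\langle T_A,\ a_k^*\otimes(a_{k'}^*)^{\otimes(m-1)}\big\rangle=\sum_l\varsigma_lB_{kl}B_{k'l}^{m-1}.$$

These test tensors are orthonormal, so $\|T_A-T^*\|_F\ge\|N-I\|_F$. The deleted columns contribute nothing to $\langle\Pi,N\rangle$. Cauchy–Schwarz and $q\le 2$ therefore give

$$\langle\Pi,N\rangle\le\sum_{l\in\mathcal L}\sum_{k\in G}B_{kl}^2\le\epsilon K/4.$$

Hence

$$\|I-N\|_F^2\ge2\langle\Pi,I-N\rangle-\|\Pi\|_F^2=\operatorname{rank}\Pi-2\langle\Pi,N\rangle\ge(1-\epsilon)K.$$

This contradicts accuracy and proves (4).

Next, since $q/m\le2/3$, every base has $\sum_lw_l^{q/m}\le H^{1-q/m}K^{q/m}\le\theta^{1/3}K$. The memorizer, with $L_0\le2\theta K$ factors, thus satisfies

$$\sum_l\|a_l\|_1^q\le2\theta^{1/3}K+2\theta Ks^{q/2}\le\epsilon^2Ks^{q/2}/10. \tag{5}$$

If $L\le L_0$, then (4) shows that no $A$ is accurate. Otherwise, order the weights so that $\lambda_1\le\lambda_2\le\cdots$. Placing the memorizer in the first $L_0$ positions, with $h=0$, gives $\inf Q\le\lambda_{L_0}\epsilon^2Ks^{q/2}/10$. Deleting those positions in (4) shows that every accurate $A$ has

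$$Q\ge\lambda_{L_0}\epsilon Ks^{q/2}/4>\epsilon^{-1}\inf Q.\qquad\square$$

### B. PROOFS OF THE LOWER BOUNDS IN SECTIONS 5.1 AND 5.3

By (F2), we can change the $n$ sample values $a_l^Tx_i$ of a factor by any vector $v$ at an $\ell_1$ cost of $C\|v\|_2/\sqrt\ell$.

**Proof of Lemma 5.1(a).** For $g\sim N(0,1)$,

$$\mathbb P(y_i<0)\le\mathbb Ee^{-y_i}=e^{\sigma^2/2}(\mathbb Ee^{-g^m})^K,$$

and $y_i\ge0$ always holds if $\sigma=0$. By (A3), all $y_i$ are nonnegative with probability at least $1-\epsilon/4$. We carry out the construction on this event.

Choose $\bar w\ge0$ so that the weights $w_l=\sqrt K\,l^{-2/3}+\bar w$, $l\le H$, sum to $K$. This is possible because $\sum_{l\le H}l^{-2/3}\le3K^{1/3}\le\sqrt K$. Since $\bar w\le K/H\le C$, we have $\sum_lw_l^2\le CK$.

Let $S_{il}=\sum_{j=l}^Hw_jx_{ij}^m$. Let $l(i)$ be the least $l\le H+1$ with $S_{il}\le y_i$, and put $d_i=y_i-S_{i,l(i)}\ge0$. On sample $i$, set the base factors with $l<l(i)$ to zero and keep the other base values. Give one new factor, numbered $H+1$, the value $d_i^{1/m}$. This fits every $y_i$ exactly. Let $v_l\in\mathbb R^n$ be the change required of factor $l$.

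Either $d_i=y_i-S_{i1}$, or $d_i\le w_lx_{il}^m$ for $l=l(i)-1$. Hence

$$d_i^2\le(y_i-S_{i1})^2+\sum_lw_l^2x_{il}^{2m}.$$

Both $y_i$ and $S_{i1}$ have mean $\mu K$ and variance at most $CK$, so the right side has mean at most $CK$. By Jensen's inequality, $\mathbb E\|v_{H+1}\|_2\le C\sqrt n\,K^{1/(2m)}$.

A factor $l\le H$ changes on sample $i$ only if $S_{il}>y_i$. The polynomial $S_{il}-y_i$ has variance at most $CK$ and mean

$$-\mu\sum_{j<l}w_j\le-\sqrt K\,(l-1)^{1/3}.$$

By (F1) with $r=16$, $\mathbb P(S_{il}>y_i)\le Cl^{-16/3}$. Cauchy–Schwarz now gives

$$\mathbb E\|v_l\|_2\le C\sqrt n\,w_l^{1/m}\,\mathbb P(S_{il}>y_i)^{1/4}\le C\sqrt n\,K^{1/(2m)}l^{-4/3}.$$

Sum over $l$, and apply Markov's inequality and (F2). $\square$

**Proof of Lemma 5.1(b).** Use the base $w_l=K/H$. Its residuals $r_i=y_i-\sum_lw_lx_{il}^m$ have mean zero and variance at most $CK$, so $\mathbb Er_i^4\le CK^2$ by (F1).

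Let $u_i=\max_{j\le4m}|x_{ij}|$, attained at $j(i)$. Since $\mathbb P(u_i<t)\le t^{4m}$, we have $\mathbb Eu_i^{-4(m-1)}\le C$. By Cauchy–Schwarz and Markov's inequality, with probability at least $1-\epsilon/2$,

$$\sum_ir_i^2u_i^{-2(m-1)}\le CnK.$$

For each $j\le4m$, add two copies of the factor $Me_j$ with opposite signs, so that they cancel. On sample $i$, increase the absolute value of one copy in pair $j(i)$ from $Mu_i$ to $((Mu_i)^m+|r_i|)^{1/m}$. One choice of copy changes the output by $|r_i|$ and the other by $-|r_i|$. We pick the one that changes it by $r_i$.

The increase is at most $|r_i|/(Mu_i)^{m-1}$. By (F2), the excess is at most

$$8mM+CM^{1-m}\sqrt{nK/\ell}.$$

Take $M=(nK/\ell)^{1/(2m)}$. $\square$

**Failure in Theorems 5.2 and 5.6.** Under the stated bounds on $n$, the excess in Lemma 5.1 is at most $\theta K^{1/q}\sqrt s$. Apply Proposition 4.1. $\square$

### C. PROOF OF THE LOWER BOUND IN SECTION 5.2

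**Proof of Lemma 5.4.** The hypothesis implies that $n\le p^2/\log^Cp$ and $K\ge\frac12\log^Cp$, where $C$ is as large as we need. Let $J=\lceil(4m+4)\log_2p\rceil$. Among the irrelevant features, choose $J+1$ disjoint groups of size $d=\lfloor p/(2J+2)\rfloor$, so that $d\le n$. For a small constant $c_0$, put

$$\kappa=c_0\sqrt{d/n},\qquad H_1=\lceil\kappa^{-2}\log^{m+1}p\rceil=\tilde O(n/p).$$

*Step 1: halving a residual.* Let $z_i\in\mathbb R^d$ be the features of sample $i$ in one group, and let $r\in[-1,1]^n$ be independent of them. Define

$$G=d^{-2}\sum_jr_j(z_jz_j^T-I),\qquad\Sigma=I/d+\kappa G.$$

The following bounds hold with probability $1-O(1/p)$. Bernstein's inequality on a $1/4$-net of the sphere gives $\|G\|\le C\sqrt{nd}/d^2$, so $0\preceq\Sigma\preceq2I/d$. Also,

$$z_i^TGz_i=r_i\frac{\|z_i\|_2^4-\|z_i\|_2^2}{d^2}+\frac{\|z_i\|_2^2}{d^2}\sum_{j\ne i}r_j\Big(\frac{\langle z_j,z_i\rangle^2}{\|z_i\|_2^2}-1\Big).$$

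By Bernstein's inequality again, for all $i$ the last sum is $O(\sqrt{n\log p})$ and $\|z_i\|_2^2=d+O(\sqrt{d\log p})$. Thus

$$z_i^T\Sigma z_i=1+\kappa r_i+O\big(\sqrt{\log p/d}\big).$$

The error term is an arbitrarily small multiple of $\kappa$, because $n\log p\ll d^2$.

Draw $g_1,\dots,g_{H_1}$ independently from $N(0,\Sigma)$. By (F1) and Markov's inequality, some outcome has $\sum_l\|g_l\|_1\le CH_1\sqrt d$ and, for all $i$,

$$\frac1{\mu H_1}\sum_l(g_l^Tz_i)^m=(z_i^T\Sigma z_i)^{m/2}+O\big(\kappa/\sqrt{\log p}\big).$$

For small $c_0$, the right side is within $m\kappa/4$ of $1+m\kappa r_i/2$. Given $\rho>0$, set $a_l=(2\rho/(m\kappa\mu H_1))^{1/m}g_l$. Since $H_1\ge\kappa^{-2}$,

$$\Big|\sum_l(a_l^Tz_i)^m-\frac{2\rho}{m\kappa}-\rho r_i\Big|\le\frac\rho2\ \text{ for all }i,\qquad\sum_l\|a_l\|_1\le CH_1\sqrt d\,(\rho\kappa)^{1/m}. \tag{6}$$

*Step 2: iteration.* Put $\rho_j=2^{-j}C\sqrt K\log^{m/2}p$ and

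$$b=\sum_{j=0}^{J-1}\frac{2\rho_j}{m\kappa}=\tilde O\big(\sqrt{nK/p}\big)\le K/2.$$

Use the base whose weights all equal $w$, where $\mu Hw=\mu K-b$. Then $1/2\le w\le C$. The variables $y_i-w\sum_{l\le H}x_{il}^m-b$ are centered with variance at most $CK$. By (F1), they all lie in $[-\rho_0,\rho_0]$ with probability at least $1-1/p$.

For $j=0,\dots,J-1$, apply Step 1 to the current residual divided by $\rho_j$, with $\rho=\rho_j$ and a fresh group of features. Each time, subtract the new output less its constant $2\rho_j/(m\kappa)$. These constants add up to $b$. So the base and the new factors together leave a residual $r'$ with $\|r'\|_\infty\le\rho_J$, and hence $\|r'/w\|_2\le p^{-4m}/4$.

We have used $H+JH_1\le2\theta K$ factors. By (6), the excess is $\tilde O(np^{-1/2}(Kp/n)^{1/(2m)})$.

*Step 3: exact fit.* Now let $z_i$ denote the last group of features, and let $Z$ have rows $z_i^T$. Replace base factor $l$ by $w^{1/m}(e_l+b_l)$, with $b_l$ supported on this group. Writing $B=(b_l)_{l\le H}$, we must solve $\Phi(B)=r'/w$, where

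$$\Phi(B)_i=\sum_{l\le H}\big[(x_{il}+b_l^Tz_i)^m-x_{il}^m\big].$$

The derivative $\Lambda$ of $\Phi$ at $0$ satisfies $\Lambda\Lambda^T=m^2\sum_lD_lZZ^TD_l$, where $D_l=\operatorname{diag}(x_{1l}^{m-1},\dots,x_{nl}^{m-1})$.

With probability $1-O(1/p)$, we have $\|Z\|^2\le9n$ and $\|z_i\|_2^2\ge d/2$ for all $i$. Condition on such a $Z$, and set

$$Y_l=\mathbf 1\{\max_i|x_{il}|\le3\sqrt{\log p}\}\,D_lZZ^TD_l.$$

These matrices are independent and have norm $\tilde O(n)$. Since $m-1$ is odd, $\mathbb EY_l$ is diagonal by sign symmetry, and $\mathbb EY_l\succeq cdI$. The ratio $Hd/n$ exceeds a large power of $\log p$. So (F3) gives $\Lambda\Lambda^T\succeq I$ with probability $1-O(1/p)$, and $\Lambda$ then has a right inverse $\Lambda^+$ of norm at most $1$.

With probability $1-O(1/p)$, all entries of $X$ are at most $p$ in absolute value. In that case $\|\Phi(B)-\Lambda B\|_2\le p^{4m}\|B\|_F^2$ whenever $\|B\|_F\le1$. The continuous map

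$$B\mapsto\Lambda^+\big(r'/w-\Phi(B)+\Lambda B\big)$$

therefore sends the ball of radius $p^{-4m}/2$ into itself. By Brouwer's theorem it has a fixed point, which solves $\Phi(B)=r'/w$. This adds at most $1$ to the excess. The total failure probability is $O(J/p)\le\epsilon$. $\square$

**Failure in Theorem 5.5.** If $p\ge2n$, use Theorem 5.2. Otherwise let

$$\bar\nu=Ks\,(p/s)^{(m-1)/(2m-1)}\le Kp.$$

Since $n\le\bar\nu/\log^Cp$, Lemma 5.4 applies. Its excess is $\tilde O(K\sqrt s\,(n/\bar\nu)^{1-1/(2m)})$, which is at most $\theta K\sqrt s$. Apply Proposition 4.1. $\square$

### D. PROOFS OF THE UPPER BOUNDS

Write $\Gamma=\log(np)$ and $\eta=\sqrt{\Gamma/n}$. For independent random signs $\zeta_i$, let $R_ng=\frac1n\sum_i\zeta_ig(x_i)$. Define the clipped power $\phi_{r,\tau}(t)=\max\{-\tau,\min\{t,\tau\}\}^r$.

**Lemma D.1.** *Let $r\in\{m,2m\}$. There is a random variable $\Xi$ with $\mathbb E\Xi\le C$ such that, for all $a\in\mathbb R^p$ and $\tau>0$,*

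$$|R_n\phi_{r,\tau}(a^Tx)|\le\Xi\,\eta\|a\|_1\tau^{r-1}, \tag{7}$$

$$|R_n\phi_{r,\tau}(a^Tx)|\le\Xi\Big(\eta\|a\|_1\big(\sqrt\Gamma\|a\|_2\big)^{r-1}+\tau^{r-2}\eta^2\|a\|_1^2\Big). \tag{8}$$

**Proof.** Let $\Xi_0$ be the supremum of $|R_n(a^Tx-b)_+|$ over $\|a\|_1\le1$ and $b\ge0$. Only $b\le\max_{i,j}|x_{ij}|$ matters, so contraction gives

$$\mathbb E_\zeta\Xi_0\le2\,\mathbb E_\zeta\|R_nx\|_\infty+2\max_{i,j}|x_{ij}|/\sqrt n.$$

The right side has $L^2$ norm at most $C\eta$. The function $\phi_{r,\tau}(t)$ is a signed mixture of the functions $(\pm t-b)_+$, $b\ge0$, with total mass $4r\tau^{r-1}$. This proves (7) with $4r\Xi_0/\eta$ in place of $\Xi$.

For (8), take a union bound over the submatrices of $X$ in the Gaussian operator-norm inequality. This gives a variable $\Xi_1\ge1$, depending only on $X$, with $\mathbb E\Xi_1^{2r}\le C$ and

$$\|X_{IS}\|\le\Xi_1\sqrt{(|I|+|S|)\Gamma}$$

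for all row sets $I$ and column sets $S$. Splitting $a$ into blocks of $|I|$ coordinates in order of decreasing magnitude gives

$$\|X_Ia\|_2\le\Xi_1\sqrt{2\Gamma}\,\big(\sqrt{|I|}\,\|a\|_2+\|a\|_1\big).$$

For $a\ne0$, take $\tau_0=3\Xi_1\sqrt\Gamma\|a\|_2$ and $I=\{i:|a^Tx_i|>\tau_0\}$. Since $\sqrt{|I|}\le\|X_Ia\|_2/\tau_0$, we obtain $\|X_Ia\|_2\le3\Xi_1\sqrt\Gamma\|a\|_1$.

If $\tau\le\tau_0$, then (8) follows from the first bound. Otherwise, apply that bound at $\tau_0$ and use

$$|\phi_{r,\tau}(t)-\phi_{r,\tau_0}(t)|\le\tau^{r-2}t^2\,\mathbf 1\{|t|>\tau_0\}.$$

Both (7) and (8) then hold with $\Xi=C(1+\Xi_0/\eta)\Xi_1^r$. Its mean is bounded by conditioning on $X$ and applying Cauchy–Schwarz. $\square$

**Success in Theorems 5.2, 5.5 and 5.6.**

*Step 1: reduction to shells.* With probability at least $1-e^{-cn}$, we have $\frac1n\sum_i\xi_i^2\le2$, so the objective at the truth is at most $4$. Every minimizer then satisfies

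$$\sum_l\|a_l\|_1^q\le4Ks^{q/2},\qquad\frac1n\sum_i\big(f_A(x_i)-f^*(x_i)\big)^2\le16. \tag{9}$$

For $D=2^j\sqrt{\epsilon K}$ with $j\ge0$, let $\mathcal A_D$ consist of all $A$, with any number of factors, that satisfy the first bound in (9) and $D\le\|f_A-f^*\|_{L^2}\le2D$. That bound implies $\|f_A\|_{L^2}\le p^C$, so only $O(\log p)$ shells are nonempty. It suffices to show that, in each shell, with probability at least $1-e^{-cn}$ no member satisfies the second bound in (9).

*Step 2: small balls.* Let $\gamma=(9/16)9^{-m}$. By (F1) and the Paley–Zygmund inequality, $\mathbb P(|f_A-f^*|\ge D/2)\ge\gamma$ on $\mathcal A_D$. For a level $\tau$ chosen below, define

$$g_A=\sum_l\varsigma_l\phi_{m,\tau}(a_l^Tx)-f^*,\qquad u_A=\tau^{-2m}\sum_l\phi_{2m,\tau}(a_l^Tx),$$

$$\psi_A=\min\{1,(4|g_A|/D-1)_+\}-\min\{1,u_A\}.$$

Where $u_A<1$, no factor is clipped, so $g_A=f_A-f^*$. Hence

$$\psi_A\le\mathbf 1\{|f_A-f^*|\ge D/4\},\qquad\mathbb E\psi_A\ge\gamma-2\,\mathbb Eu_A.$$

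Suppose that

$$\sup_{\mathcal A_D}\mathbb Eu_A\le\frac\gamma8,\qquad\mathcal R:=\frac4D\,\mathbb E\sup_{\mathcal A_D}R_ng_A+\mathbb E\sup_{\mathcal A_D}R_nu_A\le\frac\gamma8. \tag{10}$$

Symmetrization, contraction and the bounded-differences inequality then show that, with probability at least $1-e^{-cn}$, every $A\in\mathcal A_D$ has $\frac1n\sum_i\psi_A(x_i)\ge\gamma/4$. Its empirical squared error is then at least $\gamma D^2/64$, which exceeds $16$ because $K\ge C$.

It remains to verify (10). Note that $\mathbb Eu_A\le C\tau^{-2m}\sum_l\|a_l\|_2^{2m}$, and that the fixed function $f^*$ contributes nothing to $\mathcal R$.

*Step 3: the signed model.* Here $q=1$, and we take $\tau=CK\sqrt s$. By (9), the first condition in (10) holds. By (7),

$$\mathcal R\le C\eta\big(1+(K\sqrt s)^m/\sqrt K\big).$$

This is at most $\gamma/8$ when $n\ge CK^{2m-1}s^m\Gamma$.

*Step 4: the even model.* Since $m$ is even, (2) gives

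$$\sum_l\|a_l\|_2^{2m}\le\sum_{l,l'}\langle a_l,a_{l'}\rangle^m=\|T_A\|_F^2\le(\sqrt K+2D)^2\le9D^2/\epsilon.$$

Take $\tau^m=CD$, so that $\tau\ge K^{1/(2m)}$. The first condition in (10) holds, and the numbers $\omega_l=\|a_l\|_2/\tau$ satisfy $\|\omega\|_{2m}\le1$. Put $\alpha_l=\eta\|a_l\|_1/\tau$. By (9),

$$\|\alpha\|_q\le C\eta\sqrt{\nu_q}.$$

For $q=1$, (7) gives $\mathcal R\le C\sup_{\mathcal A_D}\|\alpha\|_1$. So $n\ge CK^{2-1/m}s\,\Gamma$ suffices, as Theorem 5.2 requires.

For the other two theorems, use (8) and Hölder's inequality. The exponent conjugate to $q_m$ is $2m/(m-1)$, so

$$\mathcal R\le C\Gamma^m\sup_{\mathcal A_D}\sum_l\big(\alpha_l\omega_l^{m-1}+\alpha_l^2\big)\le C\Gamma^m\sup_{\mathcal A_D}\big(\|\alpha\|_{q_m}+\|\alpha\|_{q_m}^2\big).$$

Theorem 5.6 follows from $\|\alpha\|_{q_m}\le\|\alpha\|_q$. For $q=1$, we also have $\|\alpha\|_{2m}\le\eta\sqrt p$, because $\|a_l\|_1\le\sqrt p\,\|a_l\|_2$. Interpolation gives

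$$\|\alpha\|_{q_m}\le\|\alpha\|_1^{m/(2m-1)}\|\alpha\|_{2m}^{(m-1)/(2m-1)}\le C\eta\sqrt{\bar\nu},$$

with $\bar\nu$ as in Appendix C. Together with Theorem 5.2, this gives Theorem 5.5.

Finally, all the thresholds are at most polynomial in $p$, and $n/\Gamma^j$ increases with $n$ for each fixed $j$ when $p$ is large. We may therefore replace $\Gamma$ by $C\log p$ in the conditions on $n$. $\square$

**Proof of Corollary 5.3.** A pair $(a,b)$ has the same output as the two signed factors $(a\pm b)/2$, whose total $\ell_1$ norm is at most $\|a\|_1+\|b\|_1$. Conversely, a signed factor $a$ is the pair $(a,\pm a)$, at twice the cost.

The objective at the truth is still at most $4$, so (9) and the upper bound carry over. For the lower bound, the memorizer's cost in (5) doubles to $\epsilon^2K\sqrt s/5$. Deleting $L_0$ pairs deletes $2L_0\le\epsilon K/4$ signed factors, so (4) still applies. The comparison in Appendix A goes through because $1/5<1/4$. $\square$

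**The first two rows of Table 1.** Both follow from Step 2 without clipping. For exhaustive search, the sets $\{|f_A-f^*|\ge t\}$ have VC dimension $O(Ks\log p)$, because they are defined by bounded-degree polynomials in $Ks+1$ parameters on at most $(2p)^{Ks}$ signed supports. For the Lasso with $\lambda=1/\|T^*\|_1$, a minimizer has entrywise $\ell_1$ norm $O(Ks^{m/2})$, which gives $\mathcal R=\tilde O(\sqrt{Ks^m/n})$.
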